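# Throughput-Optimal Scheduling with Polylogarithmically Competitive Backlogs in Multi-Hop Wireless Networks with Independent, Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scheduling and routing in a multi-channel wireless network of any fixed size, at any load inside the stability region. The network may be multi-hop, and its channels may be multi-rate and heterogeneous. We assume that channels are allocated separately, that channels and sources are mutually independent and i.i.d. over time, and that each moves a bounded number of packets per time-slot. Let $q_i\ge1$ be mean-backlog targets, one per queue, that some scheduler can meet, possibly by knowing all future arrivals and channel states. We construct a causal, throughput-optimal policy that meets every target within a factor $O(\log^2\Omega)$. Here $\Omega$ bounds the network size, the targets, and the inverse distance to the boundary of the stability region. The policy is computed from the targets and from samples, with high probability, in time polynomial in $\Omega$. In a cell with $n$ users and $n$ channels it then needs $O(n^2\log\Omega)$ operations per time-slot. We also exhibit a cell with $N$ users and independent, heterogeneous ON-OFF links in which Delay Weighted Matching and the hybrid policy of Ji, Gupta, Lin and Shroff have a mean delay larger than ours by a factor of order at least $N/\log^4N$.

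## I. Introduction

A wireless scheduler is judged by its throughput, its delay and its complexity. Under general interference constraints the three are in conflict [2]. Ji, Gupta, Lin and Shroff [1] showed that they can be reconciled in a downlink with $n$ users and $n$ orthogonal channels. Building on the Delay Weighted Matching (DWM) policy of [3], they gave a hybrid policy of complexity $O(n^{2.5}\log n)$. It is throughput-optimal for every $n$, and it maximizes the decay rate of the delay-violation probability as $n\to\infty$.

That delay guarantee concerns statistically identical users on i.i.d. ON-OFF channels. The conclusion of [1] asks, among other things, about multi-rate channels, users with different statistics and requirements, and mean delay. One question lies behind these: *for a given network at a given load, can a low-complexity policy come close to the best possible delay for all users at once?*

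We first review what is known. In the many-channel limit, a greedy policy lowers the complexity to $O(n^2)$ at the cost of one time-slot in the delay threshold [4]. The same limit has been studied for time-correlated ON-OFF channels [5] and for relay networks [6]. In the heavy-traffic limit, MaxWeight policies minimize workload under a resource-pooling condition, with the network held fixed [7], [8]. Other results give the optimal order of delay for particular families of networks [9], [10], or on a fraction of the stability region [11]. Finite-time minimax bounds appear in [12].

The closest guarantees that hold instance by instance come from load balancing. Bansal and Feldheim [13] allocate balls to the endpoints of random edges of any regular graph, with a gap within a polylogarithmic factor of optimal. See [14], [15] for recent work on allocation in graphs. For static routing with random demands, Hajiaghayi, Kim, Leighton and Räcke [16] obtain a polylogarithmic ratio by averaging offline optimal solutions. We know of no comparable guarantee in the literature for multi-hop queueing networks with fading. We provide one for networks with independent, memoryless channels and sources of bounded rate (Assumptions 1–3).

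First, we give a sufficient condition under which a simple policy keeps every backlog small. Under this policy each channel chooses between two candidate actions by tossing a biased coin.

Second, we show that the condition can be met whenever a *clairvoyant* scheduler meets the targets. This is the main step. It extracts a causal linear controller from an arbitrary clairvoyant schedule, with no extra capacity.

Third, we combine this policy with back-pressure [17]. The resulting hybrid is throughput-optimal and meets all feasible targets $q_i\ge 1$ within a factor $O(\log^2\Omega)$.

Finally, we show that the throughput-optimal policies DWM, D-MWS and DWM-$n$-MWS of [1] can lose a factor nearly linear in the number of users, even in one cell with independent ON-OFF links.

## II. System Model

Time is slotted. The network has $N$ queues and $n$ *servers*. A server is either a channel, such as one sub-band in one cell, or a traffic source. In slot $t$, server $j$ is presented with a finite *menu* $\mathcal M_j(t)$ of actions. The scheduler observes the menus and picks one action from each.

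A *move* takes one packet from a queue and either delivers it or places it in another queue. An action of a channel is a collection of moves in which no queue is both drained and fed. The menu of a channel is closed under deleting moves. The menu of a source has a single action, which adds that slot's exogenous arrivals. We identify an action with the vector $v\in\mathbb Z^N$ of changes that it makes to the queues. Its positive part $v^+$ counts the packets that it adds.

A queue cannot send more packets than it holds at the start of the slot, and moves in excess of that number are dropped. Thus, if the actions $v_j(t)$ are requested, the backlogs satisfy

$$Q_i(t+1)\le\max\Big\{Q_i(t)+\sum_j v_{j,i}(t),\ \sum_j v_{j,i}^+(t)\Big\}.\tag{1}$$

In the downlink of [1], the menu of a channel consists of idling and of serving one packet of any connected user. Larger menus describe multi-rate channels and simultaneous transmission to several users. Moves between queues describe multi-hop networks with fixed or adaptive routes.

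**Assumption 1.** The menus are independent across servers and slots. The law of $\mathcal M_j(t)$ may depend on $j$ but not on $t$.

**Assumption 2.** There is an integer $K\ge 1$ such that every action has $\|v\|_1\le K$.

A *static rule* picks each server's action from its current menu alone, possibly at random and independently across servers and slots.

**Assumption 3.** Some static rule has $\sum_j\mathbb E v_j\le-\epsilon\mathbf 1$, where $\epsilon>0$.

Assumption 3 is the usual condition that the load lies strictly inside the stability region. Assumption 1 allows arbitrary dependence among the users of one channel. It excludes the time-correlated arrivals allowed in [1].

Starting from a fixed initial state, let

$$\overline Q_i=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb EQ_i(s).$$

A policy is *throughput-optimal* if all $\overline Q_i$ are finite under every law that satisfies Assumptions 1–3.

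We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and we set $\hat v=(v,v^+)\in\mathbb R^{2N}$. Complexity counts operations on real numbers. The menu laws are accessed only through samples.

## III. A Clairvoyant Benchmark

We compare against a scheduler that knows the entire future, divides channels fractionally, and may serve packets before they arrive.

**Definition 1.** A vector $q$ is *feasible* if there are vectors $R(t)\in\mathbb R^N$ and probability distributions $\pi_j(t,\cdot)$ on $\mathcal M_j(t)$, for $t\in\mathbb Z$, jointly stationary with the menus, such that

$$R(t+1)=R(t)+\sum_j\sum_v\pi_j(t,v)\,v$$

and, for every $i$,

$$\mathbb E|R_i(0)|\le q_i,\qquad \mathbb E\sum_j\sum_v\pi_j(0,v)\,v_i^+\le q_i.$$

**Lemma 1.** *If a policy, causal or not, has $\overline Q_i\le q_i<\infty$ for all $i$, then $q$ is feasible.*

The proof is in Appendix A.

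## IV. A Sufficient Condition

Fix targets $q_i\ge1$ and an integer

$$\Omega\ge\max\{N,\ n,\ 1/\epsilon,\ \max_i q_i,\ \Omega_0(K)\}.$$

Set

$$\begin{gathered}\ell=120K\ln\Omega,\quad J=\lceil6\log_2\Omega\rceil,\quad \kappa=480\ell,\quad \gamma=\frac1{20\sqrt\ell},\\ T=\Omega^6,\quad L=\Omega^{22},\quad B_i=\lceil 5\cdot10^4K^2\ell^2q_i\rceil.\end{gathered}\tag{2}$$

The constant $\Omega_0(K)$ is large enough that each factor below that is a fixed polynomial in $K$ and $\ell$ is at most $\Omega^{1/4}$. We have not optimized constants or exponents.

### A. The Tracking Policy

Each server has two candidate actions. The first, $v_j^0$, comes from a static *reference rule*. Define

$$\mu^0=\sum_j\mathbb Ev_j^0,\qquad \zeta(t)=\sum_jv_j^0(t)-\mu^0,\qquad \Xi=\mathbb E[\zeta(0)\zeta(0)^{\mathsf T}].$$

We require a known vector $\mu$ and a known symmetric matrix $\tilde\Xi$ with

$$\mu\in[-1,-\Omega^{-3}]^N,\qquad\|\mu^0-\mu\|\le\Omega^{-7},\qquad\sum_j\mathbb E(v_j^0)^+\le q+2\cdot\mathbf 1,\tag{3}$$

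$$\Xi+\Omega^{-11}I\preceq\tilde\Xi\preceq\Xi+3\Omega^{-11}I.\tag{4}$$

The reference rule has the right mean but does not react to its own fluctuations $\zeta(t)$. We follow these fluctuations on $J+1$ time scales. Let $f_1,\dots,f_N$ be orthonormal eigenvectors of $\tilde\Xi$, with eigenvalues $\sigma_m^2$. For $1\le m\le N$ and $0\le k\le J$, put

$$a_{m,k}=\frac{\min\{\sigma_m^2,1\}}{4^kK^2\ell},\qquad b_{m,k}=\frac{a_{m,k}}{\kappa^2}.\tag{5}$$

Let $d=N(J+1)$. Consider matrices $\Phi\in\mathbb R^{N\times d}$, with columns $\Phi_{(m,k)}$ and rows $\Phi_i$, such that

$$\sum_k\sqrt{b_{m,k}}\,\Phi_{(m,k)}=\sigma_mf_m\ \text{ for all }m,\qquad \|\Phi_i\|\le20\kappa K^2\sqrt\ell\,q_i\ \text{ for all }i.\tag{6}$$

Define the compact convex set

$$\mathcal T(q)=\{(0,u,G):\ 0\le u\le q,\ G=-\Phi\,\mathrm{diag}(b),\ \Phi\text{ satisfies (6)}\}\subset\mathbb R^N\times\mathbb R^N\times\mathbb R^{N\times d}.$$

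The second candidate is the *challenger*. Given a parameter $\theta=(\alpha,Y)\in\mathbb R^{2N}\times\mathbb R^{N\times d}$, it is

$$v_j^1\in\arg\max_{v\in\mathcal M_j}\Big\{\langle\alpha,\hat v\rangle+\gamma\|Y^{\mathsf T}(v-v_j^0)\|\Big\},\tag{7}$$

with ties broken in a fixed order. Put $w_j=v_j^1-v_j^0$ and $c_j=Y^{\mathsf T}w_j/\|Y^{\mathsf T}w_j\|$, with $c_j=0$ if the denominator vanishes. Define

$$F(\theta)=\sum_j\big(\hat v_j^1,\ \gamma\,w_jc_j^{\mathsf T}\big),\qquad\bar F(\theta)=\mathbb EF(\theta).$$

Then $\langle\theta,F(\theta)\rangle$ is the sum over $j$ of the maxima in (7).

**Tracking policy.** The policy is specified by a reference rule, a list $\theta_1,\dots,\theta_L$ and a point $(0,u,G)\in\mathcal T(q)$. It runs for a *frame* of $T$ slots. It keeps vectors $z\in\mathbb R^d$ and $y\in\mathbb R^N$, both zero at the start of the frame. Let $\Gamma=\mathrm{diag}\big(1/(576K^2\ell q_i)\big)$, and let $\mathrm{clip}$ denote projection onto $[-\frac14,\frac14]$. In each slot:

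1. Each server independently draws $v_j^0$, picks a parameter uniformly from the list, and finds its challenger $v_j^1$.
2. It requests $v_j^0+I_jw_j$, where $I_j\in\{0,1\}$ is a fresh coin that equals 1 with probability
$$\tfrac12+\mathrm{clip}(\gamma\langle c_j,z\rangle)-\mathrm{clip}(w_j^{\mathsf T}\Gamma y).$$
3. The two vectors are updated simultaneously:
$$\begin{aligned}z_{m,k}&\leftarrow(1-b_{m,k})z_{m,k}+\frac{\sqrt{b_{m,k}}}{\sigma_m}\Big\langle f_m,\sum_jv_j^0-\mu\Big\rangle,\\ y&\leftarrow y+\sum_jI_jw_j+\frac\mu2-Gz.\end{aligned}\tag{8}$$

**Theorem 2.** *Suppose that Assumptions 1 and 2, (3) and (4) hold, and that*

$$\Big\|\frac1L\sum_{s=1}^L\bar F(\theta_s)-(0,u,G)\Big\|\le\Omega^{-7}.\tag{9}$$

*Then, from any initial backlog, with probability at least $1-\Omega^{-80}$,*

$$Q_i(t)\le\max\{Q_i(0)+B_i-t\Omega^{-3}/2,\ 3B_i\}\quad\text{for all } i\text{ and }0\le t\le T.\tag{10}$$

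The proof is in Appendix C, and the idea is as follows. By (6) and (8), the sum of all actions requested in the first $t$ slots is exactly $t\mu/2+\Phi z+y$. The vector $z$ is a bank of normalized moving averages, so each of its projections is $O(\sqrt\ell)$. The vector $y$ records the extra noise caused by using the challengers. The last term in the coin removes that noise, in the manner of the self-balancing walk of Alweiss, Liu and Sawhney [18].

### B. Meeting the Condition

The next result is the core of the paper.

**Proposition 3.** *Suppose that Assumptions 1 and 2, (3) and (4) hold, and that $q$ is feasible. Then there is a point $\tau^*\in\mathcal T(q)$ such that*

$$\langle\theta,\bar F(\theta)\rangle\ge\langle\theta,\tau^*\rangle-\Omega^{-9}\|\theta\|\quad\text{for every }\theta.$$

The proof, in Appendix D, correlates the clairvoyant schedule with two-sided moving averages of $\zeta$. The correlation with its *actions* is a linear response that the challengers can imitate. The correlation with its *backlogs* measures what that response leaves uncorrected, and is $O(\sqrt\ell\,q_i)$ at queue $i$. Both estimates adapt the level-1 inequality of Fourier analysis [19]. Differences between consecutive time scales then telescope, which yields a causal controller.

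The clairvoyant schedule appears only in this proof. The parameters are found by Blackwell's approachability iteration [20].

**Proposition 4.** *Let Assumptions 1–3 hold, with $K$ fixed. Given feasible targets $q$, an algorithm with running time polynomial in $\Omega$ finds parameters that satisfy (3), (4) and (9), with probability at least $1-\Omega^{-3}$.*

*Alternatively, suppose it is given only an integer $S\le\Omega/2$ such that some feasible vector of positive integers has sum at most $S$. Then it finds such parameters for a vector $q\ge\mathbf 1$ with $\sum_iq_i\le2S$.*

The proof is in Appendix E.

## V. The Hybrid Policy

The tracking policy relies on the statistics for which it was computed, and on rare occasions (10) fails. As in [1], we secure throughput optimality by combining it with a MaxWeight rule.

**Hybrid policy.** At the start of each frame, let $\omega=(Q-3B)^+$. If $\|\omega\|\le\Omega^{11}$, run the tracking policy for that frame. Otherwise run back-pressure with frozen weights: throughout the frame, each server requests an action that minimizes $\langle\omega,v\rangle$.

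We can now state the main result.

**Theorem 5.** *Let Assumptions 1–3 hold, and let $q\ge\mathbf 1$ be feasible. In particular, one may take $q_i=\max\{1,\overline Q_i^{\,*}\}$, where $\overline Q_i^{\,*}$ are the mean backlogs of any stable policy, causal or not. Let $\Omega$ be as in Section IV. With parameters that satisfy (3), (4) and (9), which Proposition 4 provides, the hybrid policy has the following properties.*

1. *For every queue, $\overline Q_i\le4B_i+1=O(K^4\log^2\Omega)\,q_i$.*
2. *The long-run average of $\mathbb P(Q_i(t)>4B_i\text{ for some }i)$ is at most $\Omega^{-50}$.*
3. *The policy is throughput-optimal, including under laws other than the one for which it was computed.*
4. *For fixed $K$, it uses $O\big(N(N+n)\log\Omega+\sum_j|\mathcal M_j(t)|\big)$ operations in slot $t$.*

*The same conclusions hold for the vector $q$ found in the second part of Proposition 4.*

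To express this in terms of delay, consider a flow of rate $\lambda>0$ that has its own set $\mathcal F$ of queues. Following Little's law, its mean end-to-end delay is $\sum_{i\in\mathcal F}\overline Q_i/\lambda$.

**Corollary 6.** *In the setting of Theorem 5, let $K$ be fixed and take $q_i=\max\{1,\overline Q_i^{\,*}\}$.*

1. *A flow with mean delay $D^*$ under the comparison policy has mean delay $O(\log^2\Omega)(D^*+|\mathcal F|/\lambda)$ under the hybrid policy.*
2. *In a single cell where FIFO queue $i$ has its own source, of rate $\lambda_i>0$, the long-run probability that some queue $i$ has head-of-line delay above $\lceil8B_i/\lambda_i\rceil$ is at most $2\Omega^{-50}$.*

Both proofs are in Appendix F. A flow with a fixed route has $D^*\ge|\mathcal F|$, so its guarantee is purely multiplicative when $\lambda$ is bounded below. In a cell with $n$ users and $n$ channels, each channel serving one user at a time, the complexity is $O(n^2\log\Omega)$ per slot.

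## VI. Comparison with MWF Policies

Consider a single cell, and let $W_i$ be the head-of-line delay of user $i$. The Maximum Weight in the Fluid limit (MWF) condition of [1], with parameter $M$, is the following. Take a channel, and a queue connected to it whose head-of-line delay is largest among the connected queues. If that queue holds at least $M$ packets, then the channel must serve a queue whose head-of-line packet is at least as old as that queue's $M$-th packet.

The arguments in [1] show that DWM, delay-based MaxWeight (D-MWS) and the hybrid DWM-$n$-MWS satisfy this condition with $M$ at most the number of channels.

**Proposition 7.** *There is a constant $c_0>0$ with the following property. For every sufficiently large power of two $N$, there is a cell with $N$ users, $2N$ channels, i.i.d. arrivals and independent ON-OFF links, with ON probabilities in $\{0,\frac12,1\}$, in which:*

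1. *the policy of Theorem 5 has $\overline Q_i=O(N^2\log^4N)$ for all $i$;*
2. *every causal MWF policy with $M\le2N$ has $\mathbb EQ_i\ge\mathbb EW_i\ge c_0N^3$ for all $i\le N/2$, in any stationary regime.*

The mean packet delays therefore differ by a factor of order at least $N/\log^4N$. In the example, the users form a line and neighbors share a channel. Stability requires each shared channel to serve its left user almost always. An MWF policy can do this only by keeping the left user's packets older, and these age differences add up along the line. The proof is in Appendix G.

## VII. Conclusion

Under Assumptions 1–3, knowing the future reduces mean backlogs by at most a factor $O(\log^2\Omega)$, once each backlog is rounded up to one packet. A throughput-optimal policy attains this bound at all queues simultaneously, in any topology and at any load inside the stability region.

The result complements [1] and does not sharpen it in its homogeneous many-channel regime. Our constants, and the degree of the polynomial that bounds precomputation and storage, are far too large for direct implementation. It remains open whether the factor can be made independent of the load, and whether the theorem extends to menus that are correlated over time.

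## Appendix A: Proof of Lemma 1

Shift the joint process of menus, executed actions and backlogs by a time chosen uniformly from $\{1,\dots,t\}$. Menus and actions take finitely many values, and the averaged backlogs have bounded means. The resulting laws are therefore tight.

Any weak limit as $t\to\infty$ is stationary and has menus with the original law. It satisfies $Q(t+1)=Q(t)+\sum_jv_j(t)$, and $\mathbb EQ_i(0)\le q_i$ by Fatou's lemma. A packet cannot leave a queue in the slot in which it is added, so $\sum_jv_{j,i}^+(0)\le Q_i(1)$. Take $R=Q$, and let $\pi_j$ be the point mass at the executed action. ∎

## Appendix B: Concentration of the Moving Averages

We use Freedman's inequality [21] in the following form. Suppose that $X$ is a sum of martingale differences, each at most $h$ in absolute value, whose conditional variances always sum to at most $\nu$. Then

$$\mathbb P(|X|>x)\le2\exp\Big(-\frac{x^2}{2\nu+2hx/3}\Big).$$

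**Lemma 8.** *Let $p$ be either of the arrays $a,b$ in (5). Let $t_0,t_1,\dots$ be a finite or infinite sequence of distinct slots, and let $x\in\mathbb R^d$ have $\|x\|\le1$. Put*

$$X=\sum_{m,k}x_{m,k}\frac{\sqrt{p_{m,k}}}{\sigma_m}\sum_{s}(1-p_{m,k})^s\langle f_m,\zeta(t_s)\rangle.$$

*Then $\mathbb EX^2\le3$ and $\mathbb P(|X|>4\sqrt\ell)\le2e^{-\ell}$.*

*Proof.* Write $X=\sum_s\langle\varphi(s),\zeta(t_s)\rangle$, where

$$\varphi(s)=\sum_m\frac{f_m}{\sigma_m}\sum_kx_{m,k}\sqrt{p_{m,k}}\,(1-p_{m,k})^s.$$

For $p'=p_{m,k}$ and $p''=p_{m,k'}$,

$$\sum_{s\ge0}\sqrt{p'p''}\,(1-p')^s(1-p'')^s=\frac{\sqrt{p'p''}}{p'+p''-p'p''}\le2^{-|k-k'|}.$$

This Gram matrix has row sums at most 3. Since $\Xi\preceq\tilde\Xi$, it follows that $\mathbb EX^2\le\sum_s\varphi(s)^{\mathsf T}\tilde\Xi\varphi(s)\le3$.

By Cauchy–Schwarz and (5), $\|\varphi(s)\|^2\le4/(3K^2\ell)$. Hence $X$ is an absolutely convergent sum of the independent centered variables $\langle\varphi(s),v_j^0(t_s)-\mathbb Ev_j^0\rangle$, each at most $3/\sqrt\ell$ in absolute value. Freedman's inequality gives the bound $2e^{-16\ell/14}$. ∎

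We also record two simple facts. Since $|v|=2v^+-v$, condition (3) gives

$$\sum_j\mathbb E|v^0_{j,i}|\le2(q_i+2)+2\le8q_i.\tag{11}$$

Moreover, every difference of two actions lies in the set

$$\mathcal W=\{w\in\mathbb Z^N:\|w\|_1\le2K\},\qquad|\mathcal W|\le(2N+1)^{2K}\le\Omega^{4K}.$$

## Appendix C: Proof of Theorem 2

Let $\Phi$ be the matrix that defines $G$. Put

$$\mu^1=\sum_j\mathbb Ev_j^1,\qquad\bar G=\gamma\sum_j\mathbb E[w_jc_j^{\mathsf T}],$$

where the expectations include the random choice from the list. By (9),

$$\|\mu^1\|\le\Omega^{-7},\qquad\|\bar G-G\|\le\Omega^{-7},\qquad\sum_j\mathbb E(v_j^1)^+\le q+\mathbf 1.$$

As in (11), $\sum_j\mathbb E|v^1_{j,i}|\le5q_i$, and therefore $\sum_j\mathbb E|w_{j,i}|\le13q_i$.

**Part 1: the good event.** Write $\tilde w_j=\Gamma^{1/2}w_j$, $\tilde y=\Gamma^{1/2}y$ and $\mathcal L=\sum_j\mathbb E[\tilde w_j\tilde w_j^{\mathsf T}]$. Then $\|\tilde w_j\|_1\le1/(12\sqrt\ell)$. By Cauchy–Schwarz,

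$$x^{\mathsf T}\mathcal Lx\le2K\sum_i\Gamma_{ii}x_i^2\sum_j\mathbb E|w_{j,i}|\le\|x\|^2,$$

so $0\preceq\mathcal L\preceq I$. Let $\mathbb E_s$ denote expectation given the history before slot $s$, and define

$$\chi(s)=\sum_j\big(I_j\tilde w_j-\mathbb E_s[I_j\tilde w_j]\big),\qquad y^\circ(t)=\sum_{s<t}(I-\mathcal L)^{t-1-s}\chi(s).$$

Given the history, the terms of different servers are independent. Revealing them one at a time exhibits $y_i^\circ(t)$ as a sum of martingale differences bounded by $1/(6\sqrt\ell)$. Their conditional variances sum to at most the $i$-th diagonal entry of

$$\sum_{s\ge0}(I-\mathcal L)^s\mathcal L(I-\mathcal L)^s\preceq I.$$

Thus $\mathbb P(|y_i^\circ(t)|>2\sqrt\ell)\le2e^{-\ell}$.

Let $z^\circ$ obey the recursion for $z$ with $\mu^0$ in place of $\mu$. Then $\|z(t)-z^\circ(t)\|\le T\Omega^{-7}\le1$. Let $\mathcal V$ consist of all possible vectors $c_j$, the coordinate vectors of $\mathbb R^d$, and the normalized nonzero rows of $\Phi$. This set has at most $L\Omega^{4K}+d+N$ elements.

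The requested inflow to queue $i$ in one slot is at most $X=\sum_j\big((v_{j,i}^0)^++(v_{j,i}^1)^+\big)$. This is a sum of independent variables in $[0,2K]$, with mean at most $5q_i$. Hence $\mathbb Ee^{X/(2K)}\le e^{5q_i/K}$, and $\mathbb P(X>10q_i+2K\ell)\le e^{-\ell}$.

Call the frame *good* if, throughout it,

- $|\langle c,z^\circ(t)\rangle|\le4\sqrt\ell$ for all $c\in\mathcal V$;
- $\|y^\circ(t)\|_\infty\le2\sqrt\ell$;
- the requested inflow to each queue $i$ in each slot is at most $B_i$.

By Lemma 8 and a union bound, the frame fails to be good with probability at most

$$2T(L\Omega^{4K}+d+3N)e^{-\ell}\le\Omega^{-80}.$$

**Part 2: no clipping occurs in a good frame.** We have $|\langle c,z(t)\rangle|\le5\sqrt\ell$ for all $c\in\mathcal V$. So the first clip is inactive for every possible menu, and $\|z(t)\|\le5\sqrt{\ell d}\le\Omega-1$.

We show by induction that $\|\tilde y(t)\|_\infty\le3\sqrt\ell$. Suppose that this holds at all times $s<t$. At those times, $|w_j^{\mathsf T}\Gamma y(s)|\le\|\tilde w_j\|_1\|\tilde y(s)\|_\infty\le1/4$ for every possible menu, so the second clip is also inactive. Taking conditional expectations in (8) gives

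$$\tilde y(s+1)=(I-\mathcal L)\tilde y(s)+\chi(s)+\Gamma^{1/2}\Big[\tfrac12(\mu^1+\mu-\mu^0)+(\bar G-G)z(s)\Big].$$

The last term has norm at most $\Omega^{-7}(1+\|z(s)\|)\le\Omega^{-6}$. Therefore $\|\tilde y(t)-y^\circ(t)\|\le T\Omega^{-6}=1$, which completes the induction. In particular, $|y_i(t)|\le72K\ell\sqrt{q_i}$.

**Part 3: the backlogs.** Let $\Delta(t)$ be the sum of all actions requested in slots $0,\dots,t-1$. By (6) and (8), $\Phi z$ increases in one slot by $\sum_jv_j^0-\mu+Gz$. Adding the increment of $y$ gives

$$\Delta(t)=t\mu/2+\Phi z(t)+y(t).$$

In a good frame,

$$|\Delta_i(t)-t\mu_i/2|\le5\sqrt\ell\,\|\Phi_i\|+72K\ell\sqrt{q_i}\le B_i.$$

Iterating (1),

$$Q_i(t)\le\max\Big\{Q_i(0)+\Delta_i(t),\ \max_{1\le s\le t}\Big[\sum_jv_{j,i}^+(s-1)+\Delta_i(t)-\Delta_i(s)\Big]\Big\}.\tag{12}$$

Since $\mu_i\le-\Omega^{-3}$, this implies (10). ∎

## Appendix D: Proof of Proposition 3

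Take $(R,\pi)$ from Definition 1. Run the reference rule on the same menus, using independent randomness. The joint process is stationary. Define

$$D=\sum_j\sum_v\pi_j(0,v)\,(v-v_j^0(0)),$$

so that

$$R(1)-R(0)=\mu^0+\zeta(0)+D.\tag{13}$$

**Step 1: an identity at each time scale.** For $1\le k\le J$, define the bounded variables

$$V_{m,k}(t)=\sum_{s\in\mathbb Z}(1-a_{m,k})^{|s-t|}\langle f_m,\zeta(s)\rangle,$$

$$U_{m,k}=\frac{\sqrt{a_{m,k}}}{\sigma_m}V_{m,k}(0),\qquad U'_{m,k}=\frac{V_{m,k}(-1)-V_{m,k}(0)}{\sigma_m\sqrt{a_{m,k}}}.$$

Dropping indices, let

$$X^+=\frac{\sqrt a}{\sigma}\sum_{s\ge0}(1-a)^s\langle f,\zeta(s)\rangle,\qquad X^-=\frac{\sqrt a}{\sigma}\sum_{s\ge0}(1-a)^s\langle f,\zeta(-1-s)\rangle.$$

Then $U=X^++(1-a)X^-$ and $U'=X^--X^+$, and the arrays $X^+$ and $X^-$ are independent. Let $X$ be either $\langle x,U\rangle$ or $\langle x,U'\rangle$, with $\|x\|\le1$. Lemma 8 gives $\mathbb EX^2\le6$ and $\mathbb P(|X|>8\sqrt\ell)\le4e^{-\ell}$. By Cauchy–Schwarz,

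$$\mathbb E\big[|X|\,\mathbb 1_{\{|X|>8\sqrt\ell\}}\big]\le5e^{-\ell/2}.\tag{14}$$

Set $g_{m,k}=\mathbb E[D\,U_{m,k}]$ and $r_{m,k}=\mathbb E[R(0)\,U'_{m,k}]$. Stationarity gives

$$\mathbb E[(R(1)-R(0))\,U_{m,k}]=a_{m,k}\,\mathbb E[R(0)\,U'_{m,k}].\tag{15}$$

Substitute (13). Since the vectors $\zeta(t)$ are independent and centered,

$$a_{m,k}\,r_{m,k}=\frac{\sqrt{a_{m,k}}}{\sigma_m}\,\Xi f_m+g_{m,k},\qquad1\le k\le J.\tag{16}$$

**Step 2: the backlog correlations are small.** Fix $i$ and a unit vector $x$. Let $H=\Omega^{54}$, and write $R_i=R^\flat+R^\sharp$, where $R^\flat$ is the projection of $R_i$ onto $[-H,H]$. By (14),

$$|\mathbb E[R^\flat(0)\langle x,U'\rangle]|\le8\sqrt\ell\,q_i+5He^{-\ell/2}.$$

Identity (15) also holds with $R^\sharp$ in place of $R$. The increment $R^\sharp(1)-R^\sharp(0)$ is at most $nK$ in absolute value, and it is nonzero with probability at most $2q_i/H$. Also, $a_{m,k}\ge\Omega^{-24}$ by (4) and (5). Cauchy–Schwarz gives

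$$|\mathbb E[R^\sharp(0)\langle x,U'\rangle]|\le nK\sqrt{2q_i/H}\cdot\sqrt6\,\Omega^{24}\le\Omega^{-1}.$$

Taking the supremum over $x$, the $i$-th row of the matrix with columns $r_{m,k}$, $1\le k\le J$, has norm at most $9\sqrt\ell\,q_i$.

Extend this matrix by the columns

$$r_{m,0}=\sigma_mf_m/\sqrt{a_{m,0}},\qquad r_{m,J+1}=0.$$

The columns $r_{m,0}$ contribute at most $K^2\ell(\tilde\Xi_{ii}+1)$ to the squared norm of row $i$. By (4) and (11), $\tilde\Xi_{ii}\le8Kq_i+1$. So the extended row has norm at most $13K^2\sqrt\ell\,q_i$.

**Step 3: telescoping the scales.** Define

$$\Phi_{(m,k)}=\kappa\big(r_{m,k}-\tfrac12r_{m,k+1}\big),\qquad0\le k\le J.$$

Since $\sqrt{a_{m,k}}$ halves at each step, the sum $\sum_k\sqrt{b_{m,k}}\,\Phi_{(m,k)}$ telescopes to $\sqrt{a_{m,0}}\,r_{m,0}=\sigma_mf_m$. Step 2 gives $\|\Phi_i\|\le20\kappa K^2\sqrt\ell\,q_i$. Thus (6) holds.

Let $G=-\Phi\,\mathrm{diag}(b)$ and $u=\mathbb E\sum_j\sum_v\pi_j(0,v)v^+$. Then $\tau^*=(0,u,G)$ belongs to $\mathcal T(q)$.

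With the conventions $U_{m,0}=0$ and $g_{m,0}=0$, define $Z\in\mathbb R^d$ by

$$Z_{m,k}=\frac{2U_{m,k+1}-U_{m,k}}{\kappa}\quad(k<J),\qquad Z_{m,J}=0.$$

We compare $G$ with $\mathbb E[DZ^{\mathsf T}]$ column by column.

- For $1\le k<J$, (16) gives $G_{(m,k)}=(2g_{m,k+1}-g_{m,k})/\kappa=\mathbb E[DZ_{m,k}]$.
- For $k=0$, the same formula holds with the additional term $\sqrt{a_{m,0}}\,(\Xi-\tilde\Xi)f_m/(\kappa\sigma_m)$, whose norm is at most $3\Omega^{-11}$.
- The columns of $G$ with $k=J$ have total norm at most $4^{-J}\|\Phi\|\le\Omega^{-10}$.

Consequently,

$$\|G-\mathbb E[DZ^{\mathsf T}]\|\le2\Omega^{-10}.\tag{17}$$

**Step 4: the challengers do at least as well.** For a unit vector $x$, we can write $\langle x,Z\rangle=(3/\kappa)\langle x',U\rangle$ with $\|x'\|\le1$. Since $\gamma=24\sqrt\ell/\kappa$, (14) gives

$$\mathbb E(\langle x,Z\rangle-\gamma)^+\le e^{-\ell/2}.$$

Fix $\theta=(\alpha,Y)$, and put

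$$\mathcal E=\sum_{w\in\mathcal W}\big(\langle Y^{\mathsf T}w,Z\rangle-\gamma\|Y^{\mathsf T}w\|\big)^+.$$

Then

$$n\,\mathbb E\mathcal E\le n\,\Omega^{4K}\cdot2K\|Y\|e^{-\ell/2}\le\Omega^{-10}\|Y\|.$$

On every sample path, for every server $j$ and every $v\in\mathcal M_j(0)$,

$$\langle\alpha,\hat v\rangle+\langle Y^{\mathsf T}(v-v_j^0),Z\rangle\le\max_{v'\in\mathcal M_j(0)}\Big\{\langle\alpha,\hat v'\rangle+\gamma\|Y^{\mathsf T}(v'-v_j^0)\|\Big\}+\mathcal E.$$

Average over $v$ with weights $\pi_j(0,v)$, sum over $j$, and take expectations. Because $\mathbb E[R(1)-R(0)]=0$, the result is

$$\langle\alpha,(0,u)\rangle+\langle Y,\mathbb E[DZ^{\mathsf T}]\rangle\le\langle\theta,\bar F(\theta)\rangle+\Omega^{-10}\|Y\|.$$

Together with (17), this proves the proposition. ∎

## Appendix E: Proof of Proposition 4

**Lemma 9.** *Let $F(\theta)$ be a random vector with mean $\bar F(\theta)$, and let $\mathcal T$ be compact. Suppose that $\|F(\theta)-\tau\|\le\Omega^2$ for all $\theta$ and all $\tau\in\mathcal T$, and that*

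$$\min_{\tau\in\mathcal T}\langle\theta,\tau\rangle\le\langle\theta,\bar F(\theta)\rangle+\Omega^{-9}\|\theta\|\quad\text{for all }\theta.$$

*Set $\theta_1=0$ and $\theta_{s+1}=\theta_s+\tau_s-F_s$, where $\tau_s$ minimizes $\langle\theta_s,\cdot\rangle$ on $\mathcal T$ and $F_s$ is a fresh sample of $F(\theta_s)$. Then, with probability at least $1-16\Omega^{-4}$,*

$$\Big\|\frac1L\sum_{s=1}^L\big(\bar F(\theta_s)-\tau_s\big)\Big\|\le\Omega^{-7}.$$

*Proof.* We have

$$\mathbb E\|\theta_{s+1}\|^2\le\mathbb E\|\theta_s\|^2+2\Omega^{-9}\mathbb E\|\theta_s\|+\Omega^4.$$

Hence $x=\max_{s\le L+1}(\mathbb E\|\theta_s\|^2)^{1/2}$ satisfies $x^2\le2\Omega^{-9}Lx+L\Omega^4$, which gives $x\le3\Omega^{-9}L$.

The sum in the statement equals $-\theta_{L+1}+\sum_s(\bar F(\theta_s)-F_s)$. The second term is a martingale whose root-mean-square norm is at most $\Omega^2\sqrt L=\Omega^{-9}L$. Chebyshev's inequality finishes the proof. ∎

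The algorithm has three stages.

**The reference rule.** Let

$$\mathcal T_0(q)=[-1,-\Omega^{-3}]^N\times\prod_i[0,q_i+1].$$

Consider the static rule that chooses $v$ with probability $\mathbb E[\pi_j(0,v)\mid\mathcal M_j(0)]$. It has total mean zero and mean inflow at most $q$. Replace it, with probability $\Omega^{-2}$, by the rule of Assumption 3. The resulting rule has $\sum_j\mathbb E\hat v_j\in\mathcal T_0(q)$.

Lemma 9 therefore applies to $\mathcal T_0(q)$ and $F(\alpha)=\sum_j\hat v_j$, where $v_j$ maximizes $\langle\alpha,\hat v\rangle$ over the menu. Let each server use an independent, uniformly chosen iterate $\alpha_s$. This is the reference rule. Let $\mu$ consist of the first $N$ coordinates of the average of the $\tau_s$. Then (3) holds.

**The covariance.** Average $\frac12(V-V')(V-V')^{\mathsf T}$ over $\Omega^{33}$ independent pairs $V,V'$ of samples of $\sum_jv_j^0$. Each term has mean $\Xi$ and norm at most $\Omega^3$. By Chebyshev's inequality, the error exceeds $\frac12\Omega^{-11}$ with probability at most $\Omega^{-4}$. Adding $2\Omega^{-11}I$ gives (4), with room to spare for approximate diagonalization.

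**The challengers.** Apply Lemma 9 to $\mathcal T(q)$ and the map $F$ of Section IV. The norm condition holds because $\|F\|\le4nK$ and $\|\tau\|\le\Omega^2/2$. Proposition 3 supplies the other hypothesis. The average of the $\tau_s$ lies in $\mathcal T(q)$ by convexity, so (9) holds.

The total failure probability is at most $33\Omega^{-4}\le\Omega^{-3}$. Linear minimization over $\mathcal T(q)$ separates over the queues. Each piece is a minimization over an interval, or over a ball intersected with an affine subspace, and has a closed form. A menu contains at most $(2N+1)^K$ distinct vectors. The running time is therefore polynomial.

**Given only a budget.** Let $\mathcal Q$ be the set of vectors of positive integers with sum at most $S$. In the first stage, use the union of the sets $\mathcal T_0(q')$ over $q'\in\mathcal Q$. Let $q^0$ be the average of the vectors $q'$ selected. In the third stage, use the union of the sets $\mathcal T(q^0+q')$, and let $q^1$ be the corresponding average.

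If $q^*\in\mathcal Q$ is feasible, then so is $q^0+q^*$, and Proposition 3 applies to it. So Lemma 9 applies in both stages. The constraints defining $\mathcal T_0(q)$ and $\mathcal T(q)$ are jointly convex in the point and in $q$. Hence (3) and (9) hold for $q=q^0+q^1$, whose sum is at most $2S$. Minimization over either union is separable apart from one integer budget constraint, and dynamic programming solves it in polynomial time. ∎

## Appendix F: Proofs of Theorem 5 and Corollary 6

Let $\Psi=\|(Q-3B)^+\|$ at the start of a frame, and let $\Psi'$ be its value at the end. By integrality, either $\Psi=0$ or $\Psi\ge1$. We claim that, given the history before the frame,

$$\mathbb E[\Psi'^2]\le\Psi^2-\Psi+\Omega^{-57}.\tag{18}$$

**Tracking frames.** Suppose that (10) holds. Since $T\Omega^{-3}/2\ge B_i+1$, each positive coordinate of $\omega$ decreases by at least one, and the zero coordinates remain zero. For $\Psi\ge 1$ we have $(\omega_i-1)^+\le\omega_i(1-1/\Psi)$. It follows that $\Psi'\le(\Psi-1)^+$, and so $\Psi'^2\le\Psi^2-\Psi$.

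If (10) fails, then $\Psi'\le\Omega^{11}+\sqrt N\,nKT\le2\Omega^{11}$. By Theorem 2, this case contributes at most $4\Omega^{22-80}$ to the expectation. This proves (18).

**Back-pressure frames.** Inequality (12) holds under any policy. It gives

$$Q_i(T)-3B_i\le\max\{\omega_i+\Delta_i(T),\ nKT\}.$$

By Assumption 3, $\mathbb E\langle\omega,\Delta(T)\rangle\le-\epsilon T\|\omega\|_1$. Therefore

$$\mathbb E[\Psi'^2]\le\Psi^2-2\epsilon T\Psi+2N(nKT)^2.\tag{19}$$

Here $\epsilon T\ge\Omega^5$, and the last term is at most $\Omega^{16}\le\Omega^5\Psi$. This again proves (18).

**Parts 1 and 2.** Summing (18) over frames shows that the long-run averages of $\mathbb E\Psi$ and of $\mathbb P(\Psi>0)$ are at most $\Omega^{-57}$. If $\Psi=0$ and (10) holds, then $Q_i\le4B_i$ for all $i$ throughout the frame. This proves part 2.

In every frame, $Q_i\le3B_i+\Psi+\Omega^8$. Hence

$$\overline Q_i\le4B_i+\Omega^{-57}+\Omega^8(\Omega^{-57}+\Omega^{-80})\le4B_i+1.$$

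**Part 3.** Consider any other law that satisfies Assumptions 1–3, with constants $K'$ and $\epsilon'$. Inequality (19) holds with these constants whenever $\Psi>\Omega^{11}$. Otherwise both $\Psi$ and $\Psi'$ are bounded. So $\mathbb E[\Psi'^2]\le\Psi^2-2\epsilon'T\Psi+C$ in all frames, for some finite $C$. Summing shows that every $\overline Q_i$ is finite.

**Part 4.** Store $YY^{\mathsf T}$ for each parameter in the list. Actions have at most $K$ nonzero entries, so each server finds both candidates in $O(K^2|\mathcal M_j(t)|)$ operations. Its coin takes $O(Kd)$ operations. The update (8) takes $O(Nd)$ operations, and $d=O(N\log\Omega)$.

These arguments use (3), (4) and (9), but not the feasibility of $q$. They therefore also cover the last sentence of the theorem. ∎

**Proof of Corollary 6.** The first part follows by summing part 1 of the theorem over $\mathcal F$, since $q_i\le\overline Q_i^{\,*}+1$.

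For the second part, let $h_i=\lceil8B_i/\lambda_i\rceil$. If the head-of-line delay of queue $i$ exceeds $h_i$, then the queue holds all arrivals of the last $h_i$ slots. By the Chernoff bound, these number at most $4B_i$ with probability at most $e^{-\lambda_ih_i/(8K)}\le e^{-\ell}$. A union bound and part 2 of the theorem finish the proof. ∎

## Appendix G: Proof of Proposition 7

Let $N=2^r$ and $\delta=N^{-2}$. Each user receives one or two packets in every slot. The mean $\lambda_i$ is $3/2-\delta$ for user 1 and $3/2$ for the other users. For each $j\le N$ there are two channels:

- *Shared channel $j$* is always ON for users $j$ and $j+1$, or for user $N$ alone when $j=N$.
- *Private channel $j$* is ON for user $j$ with probability $1/2$. Let $O_j(t)$ be its ON indicator.

All other links are OFF. Let shared channel $j$ serve user $j+1$ with probability $\delta(1-j/N)$, and user $j$ otherwise. This shows that Assumption 3 holds with $\epsilon=N^{-3}$. Also, $K=2$.

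**Part 1.** Let $A_i$ denote the arrivals, and put $\xi_i=A_i-\lambda_i-(O_i-\frac12)$. These variables are independent and centered, with variance at most $1/2$.

In the relaxed system of Definition 1, use each private channel whenever it is ON. Let $u$ be any vector whose prefix sums lie in $[-\delta,\delta]$. Let shared channel $j$ withhold the fraction $\delta-\sum_{i\le j}u_i$ from user $j$. It gives that fraction to user $j+1$, or idles for that fraction if $j=N$. Then $R$ changes by $\xi-u$.

Consider the Haar basis. It consists of the all-ones vector and, for each dyadic interval of length at least two, the vector equal to $+1$ on its left half and $-1$ on its right half. Let $\eta=\delta/(r+1)$, and let $[x]$ denote the projection of $x$ onto $[-\eta,\eta]$. For each basis vector $h$, define

$$X_h(t+1)=X_h(t)-[X_h(t)]+\langle h,\xi(t)\rangle.$$

The drift of $X_h^2$ is at most $-2\eta|X_h|+\eta^2+\|h\|^2/2$. The shifting argument of Appendix A therefore gives a jointly stationary version with $\mathbb E|X_h|\le\|h\|^2/\eta$. Put

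$$R=\sum_h\frac{X_h\,h}{\|h\|^2},\qquad u=\sum_h\frac{[X_h]\,h}{\|h\|^2}.$$

Then $R$ changes by $\xi-u$ in each slot. The prefix sums of $h/\|h\|^2$ lie in $[0,1]$, and a given prefix sum is nonzero for at most $r+1$ basis vectors. So $u$ is admissible.

Each coordinate lies in the support of $r+1$ basis vectors, and hence $\mathbb E|R_i|\le(r+1)^2N^2$. Thus $q_i=(r+1)^2N^2$ is feasible. Theorem 5, with $\Omega=N^3$, proves part 1.

**Part 2.** Let $m_j(t)$ equal $1+O_j(t)$ minus the number of packets of user $j$ delivered by the two channels with index $j$. Put $m_0=0$. Shared channel $j-1$ delivers at most $m_{j-1}(t)$ packets of user $j$. Hence users $1,\dots,j$ have at most $\sum_{i\le j}(1+O_i(t))-m_j(t)$ departures in slot $t$. In a stationary regime their departure rate is $3j/2-\delta$, so

$$\mathbb Em_j\le\delta.\tag{20}$$

Suppose that $W_{j+1}\ge W_j+M$. Every slot brings at least one packet, so queue $j+1$ holds more than $M$ packets, and its $M$-th packet has delay at least $W_{j+1}-M+1>W_j$. The MWF condition then forbids shared channel $j$ to serve user $j$, and $m_j\ge1$. By (20) and a union bound, the event

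$$\mathcal O=\{W_{j+1}<W_j+M\text{ for all }j<N\}$$

has probability at least $1-1/N$.

Next we show that neighboring delays are often far apart. Let $s=\lfloor N^2/640\rfloor$, and consider slots $0,\dots,s^2-1$. Let $t_i(x)$ be the arrival slot of the packet of user $i$ that comes $x$ places after its head-of-line packet at time 0. The function $t_i$ is 1-Lipschitz and takes each value at most twice.

The number of departures of user $i$ in this window is $s^2+P_i+E_i$, where $P_i=\sum_{0\le t<s^2}O_i(t)$. By (20), the error term satisfies $\mathbb E|E_i|\le2\delta s^2$. Therefore

$$|W_j(s^2)-W_{j+1}(s^2)|\ge|t_j(s^2+P_j)-t_{j+1}(s^2+P_{j+1})|-|E_j|-|E_{j+1}|.$$

By causality, the binomial variable $P_j$ is independent of $t_j$, $t_{j+1}$ and $P_{j+1}$. Each of its values has probability at most $1/s$. So, for large $N$, the first term on the right is at most $s/20$ with probability at most $2(s/10+1)/s\le1/4$. By Markov's inequality, $|E_j|+|E_{j+1}|>s/40$ with probability at most $160\delta s\le1/4$. By stationarity,

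$$\mathbb P(|W_j-W_{j+1}|>s/40)\ge1/2.$$

For large $N$ we have $s/40>M$. On $\mathcal O$, a difference $W_j-W_{j+1}$ of this size must then be positive. Thus

$$\mathbb E[(W_j-W_{j+1})\mathbb 1_{\mathcal O}]\ge\Big(\frac12-\frac1N\Big)\frac s{40}-2N\ge2c_0N^2$$

for an absolute constant $c_0>0$. Summing over $j=i,\dots,N-1$ gives $\mathbb EW_i\ge c_0N^3$ for $i\le N/2$. Finally, $Q_i\ge W_i$, because every slot brings a packet. ∎
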